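\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Assortment Optimization and Pareto Cuts\\ under a Cardinality Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khalid and Sturt (2025) characterized the Pareto-optimal Benders cuts for assortment optimization under ranking-based choice, and computed one in $\bigO(L\log L)$ time for a ranking of length $L$. Their guarantee assumes that every subset of products may be offered. If at most $B$ products may be offered, their best cut at a point can exceed the best valid cut by an arbitrarily large factor. For every $B\ge2$, we characterize the Pareto cuts among all valid cuts. We also give a deterministic algorithm, with running time nearly linear in $L+B$ for fixed $\epsilon$, that finds a Pareto cut whose value is never worse than theirs and is within a factor $1+\epsilon$ of the best possible. Removing $\epsilon$ would give a nearly linear-time solver for sparse linear systems. The new cuts can tighten the relaxation bound by a factor approaching $2-1/B$, and this constant is sharp. Without a cardinality constraint, we strengthen the Pareto guarantee to a facet guarantee at no increase in running time.
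\end{abstract}

\section{Introduction}\label{sec:intro}

A firm that has estimated a random utility model can optimize its assortment by simulation. Each simulated customer is a ranking of the products, and the firm looks for the assortment that earns the most from these rankings. This sample average approximation applies to any model from which one can sample. Its cost is a large integer program.

When there are many products, the leading exact method for this program is Benders decomposition, which bounds the revenue from each ranking by affine functions of the assortment, called cuts. The method works well if strong cuts can be found quickly. Khalid and Sturt (2025) made progress on both requirements. They showed that an optimal cut can be found by isotonic regression, determined which cuts are Pareto optimal, and gave a linear-time procedure that turns any of their cuts into a Pareto cut.

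Their theory compares cuts that are valid for all subsets of products. Firms, however, usually have room for only a few products, and both of the experiments in which Khalid and Sturt compare the two Benders methods impose a budget of at most ten. A cut then needs to be valid only for small assortments, which leaves room for stronger cuts. The purpose of this paper is to describe those cuts and to compute them in nearly linear time.

\subsection{Related Literature}

The two-phase Benders method for this problem is due to Bertsimas and Mi\v{s}i\'c (2019). Ma (2023) proposed inequalities that link different rankings, and Khalid and Sturt (2025) used some of them in their exclusion set formulation. All of these inequalities remain valid if the budget is dropped.

The closest polyhedral work concerns nested monomials. The revenue from a ranking is an affine function of the monomials $\prod_{j\le\ell}(1-x_j)$. Fischer et al.\ (2018) and Chen et al.\ (2023) describe the convex hull of such monomials under matroid and cardinality constraints, in a space with one additional variable per monomial. It follows from their work that the best cut can be found in polynomial time by linear programming. Our questions concern the projection in which those variables are replaced by one revenue variable: which inequalities are undominated there, and how to find them without a linear programming solver.

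The cuts that we study are instances of Lagrangian cuts (Zou et al.\ 2019). Pareto cuts were introduced by Magnanti and Wong (1981). Conforti and Wolsey (2019) and Brandenberg and Stursberg (2021) obtain facet-defining cuts for general problems by solving linear programs. Our algorithms draw on the multiplicative weights method of Garg and K\"onemann (2007), the round-robin scheme of Fleischer (2000), the lazy weight updates of Young (2014) and Chekuri and Quanrud (2017), sequential lifting (Padberg 1973), and matrix searching (Aggarwal et al.\ 1987).

\subsection{Contributions}

Let $L$ be the number of products that a ranking prefers to the no-purchase option, and let $B$ be the budget. Our results are the following.

\begin{enumerate}
\item We determine how much is gained by cuts that use the budget (Theorem~\ref{thm:gap}). At a given point the gain is unbounded. For the relaxation bound of an entire instance, the supremum of the gain is exactly $2-1/B$. It is approached on instances where the new cuts close the integrality gap and the exclusion set formulation does not.
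\item We compute a Pareto cut within a factor $1+\epsilon$ of the best valid cut in $\bigO(\epsilon^{-2}(L+B)\log^2(L+B))$ time. This is our main result (Theorem~\ref{thm:main}). It comes with the following structure theory.
\begin{enumerate}
\item Every Pareto cut is generated by list scheduling on $B$ machines (Theorem~\ref{thm:reform}).
\item Four properties characterize the Pareto cuts for every $B\ge 2$ (Theorem~\ref{thm:pareto}). Theorems 3 and 4 of Khalid and Sturt are the case of a nonbinding budget.
\item Any cut on $n$ products can be strengthened to a Pareto cut in $\bigO(n\log B)$ time (Theorem~\ref{thm:transform}).
\item Finding the best cut exactly is at least as hard as solving a sparse linear system (Proposition~\ref{prop:hard}).
\end{enumerate}
\item Without a budget, a fifth property singles out the facets among the Pareto cuts, and an optimal facet is obtained from an optimal Pareto cut in $\bigO(L)$ time (Theorem~\ref{thm:facet}).
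\end{enumerate}

The results are theoretical, and we report no numerical experiments. Section~\ref{sec:prelim} reviews the setting. Section~\ref{sec:relax} studies the relaxation defined by the new cuts, Section~\ref{sec:benders} develops the algorithms, and Section~\ref{sec:conclusion} concludes. Proofs that are not in the text are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setting}

There are $N$ products with positive revenues, and $K$ rankings with weights $\lambda_k>0$. Ranking $k$ prefers $L_k\ge1$ products to the no-purchase option. When offered $S\subseteq[N]$, it buys its favorite among those of its $L_k$ products that lie in $S$, if there are any. Let $R_k(S)$ be the resulting revenue. Given an integer budget $B$, the problem is
\[
Z^*\triangleq\max_{S\subseteq[N]:\ |S|\le B}\ \sum_{k=1}^K\lambda_kR_k(S).
\]
We assume $B\ge2$, since the objective is linear when $B=1$.

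We mostly consider one ranking and drop the index $k$. A \emph{list} of length $n$ consists of products $1,\dots,n$ with revenues $r_1,\dots,r_n\ge0$ and the revenue function
\[
R(S)\triangleq r_{\min S},\qquad\text{where }\min\emptyset\triangleq n+1\text{ and }r_{n+1}\triangleq0.
\]
A ranking is represented by the list of its $L$ products in order of preference, followed by any number of the other products with their revenues set to zero. The \emph{full list} has $n=N$. Let $\bar r\triangleq\max_jr_j$.

An \emph{assortment} is a set $S\subseteq[n]$ with $|S|\le B$, identified with its incidence vector. The convex hull of the assortments is
\[
\X_B\triangleq\{x\in\mathbb R^n: g_i(x)\ge0\ \text{ for all } i\in[m]\},\qquad m\triangleq2n+1,
\]
where the \emph{rows} $g_i$ are the functions $x_j$, $1-x_j$ and $B-\sum_jx_j$. Running times count arithmetic operations and comparisons, and logarithms inside $\bigO(\cdot)$ are taken to be at least one.

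\subsection{Existing Solution Methods}\label{sec:existing}

Benders decomposition maximizes $\sum_k\lambda_kq_k$ subject to cuts $q_k\le h(x)$. The cuts are generated at fractional points in Phase~1 and at binary points in Phase~2. For the list with $n=L$, Khalid and Sturt (2025, Theorem~2) show that the subproblem of Bertsimas and Mi\v{s}i\'c has the value
\begin{equation}\label{eq:KS}
\rho(x)\triangleq\min_{0\le\delta_1\le\dots\le\delta_{n+1}\le\bar r}J(x,\delta),\qquad
J(x,\delta)\triangleq\delta_{n+1}+\sum_{\ell=1}^n\bigl(\max\{r_\ell,\delta_\ell\}-\delta_{\ell+1}\bigr)x_\ell .
\end{equation}
They compute a minimizer in $\bigO(L\log L)$ time. For binary $x$ they need $\bigO(L)$ time, and then $\rho(x)=R(x)$.

Let $T$ be the largest index with $\delta_T\le r_T$. Their Theorems~3 and~4 state that $J(\cdot,\delta)$ is undominated on $[0,1]^n$ within this family if and only if (i) $T>1$, (ii) $\delta_1\le r_1$, (iii) $\delta_\ell<r_\ell$ implies $\delta_\ell=\delta_{\ell+1}$ for $2\le\ell\le n$, and (iv) $\delta_T=\dots=\delta_{n+1}$. They turn any minimizer into a minimizer with these properties in $\bigO(L)$ time.

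\section{The Budgeted Relaxation}\label{sec:relax}

\subsection{The New Relaxation}

We allow every affine bound that is correct on the feasible assortments.

\begin{definition}\label{def:cut}
A \emph{cut} is an affine function $h$ with $h(S)\ge R(S)$ for every assortment $S$. The \emph{slack} of $S$ is $h(S)-R(S)$, and $S$ is \emph{tight} if its slack is zero. A cut $h'$ \emph{dominates} $h$ if $h'\le h$ on $\X_B$ and $h'\ne h$. A \emph{Pareto cut} is a cut that no cut dominates.
\end{definition}

For $x\in\X_B$, linear programming duality gives
\begin{equation}\label{eq:env}
\rho^B(x)\triangleq\min_{h\text{ a cut}}h(x)=\max\bigl\{\E R(S): S\text{ is a random assortment with }\Prob(j\in S)=x_j\ \forall j\bigr\}.
\end{equation}
Thus $\rho^B$ is the concave envelope of $R$ over the assortments. No valid cut for this ranking can do better. Each $J(\cdot,\delta)$ is a cut, so $\rho^B\le\rho$.

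Three lemmas are used throughout. The first bounds $\rho^B$ from below by a packing problem. The second is a form of the core point criterion of Magnanti and Wong (1981). The third shows that few of the products outside the ranking matter, even though all of them compete for the budget.

\begin{lemma}\label{lem:pack}
Let $x\in\X_B$. If weights $\mu_S\ge0$ on the assortments satisfy $\sum_S\mu_Sg_i(S)\le g_i(x)$ for all $i$, then $\sum_S\mu_SR(S)\le\rho^B(x)$.
\end{lemma}

\begin{lemma}\label{lem:crit}
A cut is a Pareto cut if and only if, for every row $g_i$, some tight assortment has $g_i(S)>0$.
\end{lemma}

\begin{lemma}\label{lem:short}
Let $x\in\X_B$ for the full list. Let the \emph{short list} consist of the $L$ preferred products and the $\min\{B-1,N-L\}$ other products with the largest $x_j$. Then $\rho^B(x)$ is the same for the two lists. Every cut for the short list is a cut for the full list, and the same holds for Pareto cuts.
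\end{lemma}

\subsection{Comparison of Two Relaxations}

The Phase~1 bound of the existing Benders methods, and the bound given by all cuts for the full lists, are
\[
Z\triangleq\max_{x\in\X_B}\sum_k\lambda_k\rho_k(x),\qquad Z^B\triangleq\max_{x\in\X_B}\sum_k\lambda_k\rho^B_k(x).
\]

\begin{theorem}\label{thm:gap}
Fix $B\ge2$.
\begin{enumerate}
\item[(a)] The ratio $\rho(x)/\rho^B(x)$ is unbounded over rankings and points $x\in\X_B$.
\item[(b)] Every instance satisfies $Z^*\le Z^B\le Z\le(2-1/B)Z^B$.
\item[(c)] There are instances with $Z^B=Z^*$ on which $Z/Z^*$ tends to $2-1/B$. The lower bound on $Z$ also holds for every convex relaxation whose constraints, other than $\sum_jx_j\le B$, are valid for all subsets of $[N]$.
\end{enumerate}
\end{theorem}

Part (c) applies to the exclusion set formulation and to all the inequalities of Ma (2023). The gain therefore cannot be recovered by such linking of rankings. The proofs for this section are in Appendix~\ref{app:relax}.

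\section{The Budgeted Benders Decomposition}\label{sec:benders}

Our main result is that nearly all of the gain is available in nearly linear time.

\begin{theorem}\label{thm:main}
Let $B\ge2$, let $x\in\X_B\subseteq\mathbb R^N$, and let $\epsilon\in(0,1]$. Put $n_k\triangleq\min\{N,L_k+B-1\}$. After the entries of $x$ have been sorted once, a deterministic algorithm computes for each ranking $k$, in $\bigO(\epsilon^{-2}n_k\log^2n_k)$ time, a Pareto cut $h$ for the full list that involves at most $n_k$ products and satisfies
\[
\rho_k^B(x)\le h(x)\le\min\bigl\{\rho_k(x),\ (1+\epsilon)\rho_k^B(x)\bigr\}.
\]
If $x$ is binary, a Pareto cut with $h(x)=R_k(x)$ is computed in $\bigO(L_k\log B)$ time.
\end{theorem}

If an optimal solution of the Phase~1 master problem violates none of these cuts, its value is therefore at most $\min\{Z,(1+\epsilon)Z^B\}$. The running time does not depend on the magnitudes of the revenues or of the entries of $x$. We prove the theorem at the end of Section~\ref{sec:transform}.

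\subsection{A New Reformulation}\label{sec:reform}

The monotone vectors in \eqref{eq:KS} continue to describe the cuts, provided that their upper bound is removed. Let $\Delta\triangleq\{\delta: 0\le\delta_1\le\dots\le\delta_{n+1}\}$. Given $\delta\in\Delta$, regard product $\ell$ as a job of length $\delta_{\ell+1}-\delta_\ell$. Assign the jobs $n,n-1,\dots,1$ in turn to a least loaded one of $B$ machines. This is the list scheduling rule of Graham (1966).

Formally, let $H_{n+1}$ be a multiset of $B$ zeros. For $\ell=n,\dots,1$, let $t_\ell\le u_\ell$ be the two smallest elements of $H_{\ell+1}$, put
\[
f_\ell\triangleq t_\ell+\delta_{\ell+1}-\delta_\ell,
\]
and obtain $H_\ell$ by replacing one copy of $t_\ell$ with $f_\ell$. Job $\ell$ starts at time $t_\ell$ and finishes at time $f_\ell$. Define
\begin{equation}\label{eq:JB}
J^B(x,\delta)\triangleq\delta_{n+1}+\sum_{\ell=1}^n\bigl(\max\{0,r_\ell-\delta_\ell\}-f_\ell\bigr)x_\ell
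=J(x,\delta)-\sum_{\ell=1}^nt_\ell x_\ell .
\end{equation}
The \emph{profile} of a cut $h$ is the vector $\delta\in\Delta$ given by $\delta_\ell=\min\{h(S):S\subseteq\{\ell,\dots,n\},\ |S|\le B\}$.

\begin{theorem}\label{thm:reform}
For every $\delta\in\Delta$, the function $J^B(\cdot,\delta)$ is a cut. If a cut $h$ has profile $\delta$, then $J^B(\cdot,\delta)\le h$ on $[0,1]^n$. Consequently, $\rho^B(x)=\min_{\delta\in\Delta}J^B(x,\delta)$.
\end{theorem}

In words, the budget lowers each coefficient of $J$ by the starting time of the corresponding job, and no other cuts are needed. For example, let $r=(1,2,3,4)$ and $\delta=(1,2,3,4,4)$. Then $J=4-x_1-x_2-x_3$ is undominated in the sense of Section~\ref{sec:existing}. For $B=2$ it is dominated by $J^2=4-2x_1-x_2-x_3$. The proof is in Appendix~\ref{app:reform}.

\subsection{A Fast Algorithm for Computing Near-Optimal Cuts}\label{sec:fast}

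The starting times couple the entries of $\delta$, so minimizing $J^B(x,\cdot)$ is no longer an isotonic regression. We use the packing problem of Lemma~\ref{lem:pack} instead. It has exponentially many dense columns, but the column that we need changes very little from one step to the next.

Fix $x\in\X_B$, and put $\kappa_i\triangleq g_i(x)$, $\eta\triangleq\epsilon/5$ and $Q\triangleq\lceil2\eta^{-2}\ln m\rceil$. Row $i$ is \emph{open} if $\kappa_i>0$ and \emph{closed} otherwise. The algorithm increases a vector $\mu$, starting from zero. An open row has \emph{load} $\nu_i=\sum_S\mu_Sg_i(S)$, \emph{level} $\lfloor\nu_i/\kappa_i\rfloor$ and \emph{weight}
\[
w_i\triangleq(1+\eta)^{\lfloor\nu_i/\kappa_i\rfloor}/\kappa_i .
\]
The \emph{cost} $w(S)$ of an assortment is $\sum_{i\text{ open}}w_ig_i(S)$ if all closed rows vanish at $S$, and is $+\infty$ otherwise. For $\theta\in(0,\infty]$, let
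\begin{equation}\label{eq:hw}
h_{w,\theta}\triangleq\frac1\theta\sum_{i\text{ open}}w_ig_i+\bar r\sum_{i\text{ closed}}g_i .
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1}
\begin{enumerate}
\item Let $\theta\leftarrow\inf\{w(S)/R(S):R(S)>0\}$. If $\theta=\infty$, return $h_{w,\theta}$.
\item Repeat the following \emph{round}, stopping as soon as some level reaches $Q$.
\begin{enumerate}
\item Record $h_{w,\theta}$.
\item For $\ell=n,\dots,1$: while a cheapest assortment $S$ with $\min S=\ell$ satisfies $w(S)<(1+\eta)\theta r_\ell$, increase $\mu_S$ until some level rises.
\item Let $\theta\leftarrow(1+\eta)\theta$.
\end{enumerate}
\item Return the recorded function with the smallest value at $x$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{proposition}\label{prop:mwu}
Algorithm~1 returns a cut $h$ with $h(x)\le(1+\epsilon)\rho^B(x)$. It can be implemented in $\bigO(\epsilon^{-2}n\log^2n)$ time.
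\end{proposition}

The next result explains why we accept the factor $1+\epsilon$ when $B$ is part of the input.

\begin{proposition}\label{prop:hard}
Suppose that a cut with $h(x)=\rho^B(x)$ can be found in $\tau(n)$ time for all lists of length $n$, all $B$ and all $x\in\X_B$. Then every system $Av=\beta$, where $A$ is a nonsingular $0/1$ matrix with $p$ ones, can be solved in $\tau(2p+1)+\bigO(p)$ time.
\end{proposition}

We know of no nearly linear-time algorithm for such systems. Sparse linear systems are used in a similar way as evidence of hardness by Kyng and Zhang (2017). The two propositions are proved in Appendices~\ref{app:mwu} and~\ref{app:hard}.

\subsection{Characterization of Pareto Cuts}\label{sec:pareto}

Fix $\delta\in\Delta$. Call $\ell\in[n+1]$ \emph{active} if $\delta_\ell\le r_\ell$, and let $T$ be the largest active index if there is one.

\begin{property}\label{p1}
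Index $1$ is active and $T>1$.
\end{property}
\begin{property}\label{p2}
For all $\ell\in[n]$, if $\delta_\ell<r_\ell$ then $\delta_\ell=\delta_{\ell+1}$.
\end{property}
\begin{property}\label{p3}
If $j\in[n]$ is inactive and $\ell$ is the largest active index below $j$, then $f_j\ge u_\ell$.
\end{property}
\begin{property}\label{p4}
If $T\le n$, then $u_T=0$, and $f_j\le t_1$ for all $j\in\{T,\dots,n\}$.
\end{property}

\begin{theorem}\label{thm:pareto}
The map $\delta\mapsto J^B(\cdot,\delta)$ is a bijection from the vectors in $\Delta$ that satisfy Properties~\ref{p1}--\ref{p4} onto the Pareto cuts.
\end{theorem}

The proof is in Appendix~\ref{app:pareto}. To recover the characterization of Khalid and Sturt, take $B>n$. Then $t_\ell=u_\ell=0$ for all $\ell$, so $J^B=J$. Property~\ref{p3} holds automatically, and Property~\ref{p4} becomes $\delta_T=\dots=\delta_{n+1}$. The only remaining difference is that Property~\ref{p2} includes $\ell=1$. This fixes $\delta_1=\min\{r_1,\delta_2\}$ and has no effect on the cut, since the coefficient of $x_1$ is $r_1-\delta_2$ whenever $\delta_1\le r_1$.

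\subsection{The Transformation Algorithm}\label{sec:transform}

To \emph{tighten} a cut $h$ along a row $g$ means to replace it by
\[
h-\Bigl(\min_{S:\ g(S)>0}\frac{h(S)-R(S)}{g(S)}\Bigr)g .
\]
Our transformation tightens along $B-\sum_jx_j$, and then along $x_j$ and $1-x_j$ for $j=1,\dots,n$. Each minimum depends on the earlier ones, and computing them separately takes at least quadratic time. Appendix~\ref{app:transform} computes all of them in one recursion. The key observation is that every $(\min,+)$ convolution in that recursion has a convex operand.

\begin{theorem}\label{thm:transform}
Given any cut $h$, the transformation returns a Pareto cut that equals or dominates $h$. It can be implemented in $\bigO(n\log\min\{n,B\})$ time.
\end{theorem}

In particular, the Phase~1 cut of Khalid and Sturt can be strengthened to a Pareto cut for any budget within their own bound of $\bigO(L\log L)$. We also obtain the following known fact, which is used in Appendix~\ref{app:relax}.

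\begin{corollary}\label{cor:box}
The function $\rho$ is the concave envelope of $R$ over all subsets of products.
\end{corollary}
\begin{proof}
Take $n=L$ and $B>n$. By Theorem~\ref{thm:transform}, the minimum in \eqref{eq:env} is attained by a Pareto cut. By Theorem~\ref{thm:pareto}, this cut is $J(\cdot,\delta)$ with $\delta_{n+1}=\delta_T\le r_T\le\bar r$. Hence $\rho\le\rho^B$, and equality follows. Without a budget, the remaining products can be drawn independently and do not affect $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The short list is found by scanning the $n_k$ largest entries of $x$. Run Algorithm~1 on it, and also compute a minimizer of \eqref{eq:KS}. Apply the transformation, on the short list, to whichever of the two cuts is smaller at $x$. The claims follow from Lemma~\ref{lem:short}, Proposition~\ref{prop:mwu} and Theorem~\ref{thm:transform}.

For binary $x$, apply the transformation with $n=L_k$ to a minimizer of \eqref{eq:KS}. The result is a Pareto cut for the full list by the first paragraph of the proof of Lemma~\ref{lem:short}.
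\end{proof}

\subsection{Facet-Defining Cuts without a Budget}\label{sec:facet}

We now take $n=L$ and $B>n$, which is the setting of Khalid and Sturt. A cut is a \emph{facet} if it defines a facet of $\{(x,q):x\in[0,1]^n,\ q\le\rho(x)\}$. Equivalently, no nonzero affine function vanishes on all of its tight assortments.

Every facet is a Pareto cut by Lemma~\ref{lem:crit}, but the converse fails. For $r=(1,2)$, the function $v+(1-v)x_1+(2-v)x_2$ is a Pareto cut for every $v\in[0,2]$. All of these are implied by the two with $v\in\{0,2\}$.

A \emph{block} of $\delta$ is a maximal interval of $\{2,\dots,n+1\}$ on which $\delta$ is constant.

\begin{property}\label{p5}
Every block contains an index $\ell$ with $\delta_\ell=r_\ell$.
\end{property}

\begin{theorem}\label{thm:facet}
Let $B>n$. The facets are exactly the functions $J(\cdot,\delta)$ for which $\delta\in\Delta$ satisfies Properties~\ref{p1}--\ref{p5}. Given a minimizer of $J(x,\cdot)$ that satisfies Properties~\ref{p1}--\ref{p4}, a minimizer that satisfies all five can be found in $\bigO(n)$ time.
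\end{theorem}

Optimal facets can thus be computed in $\bigO(L\log L)$ time in Phase~1 and in $\bigO(L)$ time in Phase~2. The proof is in Appendix~\ref{app:facet}.

\section{Conclusion and Future Work}\label{sec:conclusion}

We extended the theory of Pareto cuts for ranking-based choice to cardinality constraints, and showed that nearly the best cut can be found in nearly linear time. Three questions remain.
\begin{enumerate}
\item \textbf{Exact cuts for small budgets.} Proposition~\ref{prop:hard} uses a budget proportional to $n$. It leaves open an exact nearly linear-time algorithm for each fixed $B$.
\item \textbf{Other constraints.} It would be useful to have analogues of Theorem~\ref{thm:main} for limits on product categories and for general matroids.
\item \textbf{Computation.} The transformation algorithm is an inexpensive addition to existing codes. Whether the factor $\epsilon^{-2}$ in Algorithm~1 pays for itself in practice must be tested.
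\end{enumerate}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aggarwal A, Klawe MM, Moran S, Shor P, Wilber R (1987) Geometric applications of a matrix-searching algorithm. \emph{Algorithmica} 2.

Axiotis K, Tzamos C (2019) Capacitated dynamic programming: Faster knapsack and graph algorithms. \emph{Proc.\ ICALP}.

Bertsimas D, Mi\v{s}i\'c VV (2019) Exact first-choice product line optimization. \emph{Operations Research} 67(3).

Brandenberg R, Stursberg P (2021) Refined cut selection for Benders decomposition. \emph{Mathematical Methods of Operations Research} 94. Preprint arXiv:1906.05583.

Chekuri C, Quanrud K (2017) Near-linear time approximation schemes for some implicit fractional packing problems. \emph{Proc.\ SODA}.

Chen R, Dash S, G\"unl\"uk O (2023) Convexifying multilinear sets with cardinality constraints: Structural properties, nested case and extensions. \emph{Discrete Optimization} 50. Preprint arXiv:2007.15725.

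Conforti M, Wolsey LA (2019) ``Facet'' separation with one linear program. \emph{Mathematical Programming} 178.

Fischer A, Fischer F, McCormick ST (2018) Matroid optimisation problems with nested non-linear monomials in the objective function. \emph{Mathematical Programming} 169.

Fleischer LK (2000) Approximating fractional multicommodity flow independent of the number of commodities. \emph{SIAM Journal on Discrete Mathematics} 13(4).

Garg N, K\"onemann J (2007) Faster and simpler algorithms for multicommodity flow and other fractional packing problems. \emph{SIAM Journal on Computing} 37(2).

Graham RL (1966) Bounds for certain multiprocessing anomalies. \emph{Bell System Technical Journal} 45(9).

Khalid H, Sturt B (2025) Assortment optimization and the sample average approximation. arXiv:2510.00850.

Kyng R, Zhang P (2017) Hardness results for structured linear systems. \emph{Proc.\ FOCS}.

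Ma W (2023) When is assortment optimization optimal? \emph{Management Science} 69(4).

Magnanti TL, Wong RT (1981) Accelerating Benders decomposition: Algorithmic enhancement and model selection criteria. \emph{Operations Research} 29(3).

Padberg MW (1973) On the facial structure of set packing polyhedra. \emph{Mathematical Programming} 5.

Young NE (2014) Nearly linear-work algorithms for mixed packing/covering and facility-location linear programs. arXiv:1407.3015.

Zou J, Ahmed S, Sun XA (2019) Stochastic dual dynamic integer programming. \emph{Mathematical Programming} 175.
\par\endgroup

\appendix

\section{Omitted Proofs from Section~\ref{sec:relax}}\label{app:relax}

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
Every cut $h$ is nonnegative on $\X_B$. By Farkas' lemma, it is a nonnegative combination of the rows and the constant $1=x_1+(1-x_1)$. Hence $h=\sum_iw_ig_i$ with $w\ge0$, and
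\[
h(x)\ge\sum_iw_i\sum_S\mu_Sg_i(S)=\sum_S\mu_Sh(S)\ge\sum_S\mu_SR(S).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crit}]
If some $g_i$ vanishes on all tight assortments, then $h-\zeta g_i$ is a cut for small $\zeta>0$, and it dominates $h$. Otherwise, the average of the tight assortments is an interior point of $\X_B$. A cut $h'\le h$ agrees with $h$ on the tight assortments. So $h-h'$ is affine, nonnegative on $\X_B$ and zero at an interior point, which forces $h'=h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Let $C$ be the set of the $L$ preferred products, so that $R(S)$ depends only on $S\cap C$. A cut for any list that contains $C$ is therefore a cut for the full list. If it is a Pareto cut, Lemma~\ref{lem:crit} gives a tight $S$ with $|S|<B$. For each omitted product $j$, both $S$ and $S\cup\{j\}$ are tight. By Lemma~\ref{lem:crit}, the cut is a Pareto cut for the full list.

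It remains to show that $\rho^B(x)$ is at least as large for the full list as for the short list. Let $\mu$ be an optimal distribution in \eqref{eq:env} for the short list. Put $O=[N]\setminus C$ and $c_S=B-|S\cap C|$. We claim that
\begin{equation}\label{eq:gale}
\sum_{j\in W}x_j\le\sum_S\mu_S\min\{c_S,|W|\}\qquad\text{for all }W\subseteq O.
\end{equation}
If $|W|\ge B$, the right side equals $B-\sum_{j\in C}x_j$, and \eqref{eq:gale} follows from $x\in\X_B$. If $|W|<B$, the short list contains a set $W'$ of $|W|$ products of $O$ with the largest $x_j$. Then $\sum_{j\in W}x_j\le\sum_{j\in W'}x_j=\sum_S\mu_S|S\cap W'|$, which gives \eqref{eq:gale}.

Form a network in which each $S$ can supply $\mu_Sc_S$, each $j\in O$ demands $x_j$, and each arc $(S,j)$ has capacity $\mu_S$. By the max-flow min-cut theorem, \eqref{eq:gale} implies that all demands can be met. For $\mu_S>0$, the flows out of $S$ divided by $\mu_S$ lie in the integral polytope $\{y\in[0,1]^O:\sum_jy_j\le c_S\}$. They are therefore the marginals of a random set $W_S\subseteq O$ of size at most $c_S$. The random assortment $(S\cap C)\cup W_S$ has marginals $x$ and the same revenue as $S$.
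\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
\emph{Part (b).} Only the last inequality needs proof. Let $\gamma=B/(2B-1)$. It suffices to show that $\rho^B(\gamma x)\ge\gamma\rho(x)$ for every full list and every $x\in\X_B$.

By Corollary~\ref{cor:box}, there is a random set $S$ of unrestricted size with marginals $x$ and $\E R(S)=\rho(x)$. If $S\ne\emptyset$, let $S'$ consist of $\min S$ and a uniformly random choice of $\min\{|S|,B\}-1$ other elements of $S$. Then $R(S')=R(S)$. Define
\[
\mu_A=\gamma\,\Prob(S\ne\emptyset,\ S'=A),\qquad
\Lambda=\E\bigl[\max\{|S|,B\}\,\mathbb I\{S\ne\emptyset\}\bigr]\le\E|S|+B-1\le2B-1 .
\]
We check the hypothesis of Lemma~\ref{lem:pack} at $\gamma x$. For the rows $x_j$, clearly $\sum_{A\ni j}\mu_A\le\gamma x_j$. For the budget row,
\[
\sum_A\mu_A(B-|A|)+\gamma\sum_jx_j=\gamma\Lambda\le B.
\]
Given $S$ with $|S|>B$, any one product is discarded with probability at most $(|S|-B)/(|S|-1)\le(|S|-B)/B$. Hence, for the rows $1-x_j$,
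\[
\sum_{A\not\ni j}\mu_A+\gamma x_j=\gamma\bigl(\Prob(S\ne\emptyset)+\Prob(j\in S\setminus S')\bigr)\le\gamma\Lambda/B\le1 .
\]
Lemma~\ref{lem:pack} now gives $\rho^B(\gamma x)\ge\sum_A\mu_AR(A)=\gamma\rho(x)$.

\emph{Part (c).} Let $p>B$ and $M>1$. Products $1,\dots,p$ have revenue $1$, and product $p+1$ has revenue $M$. For each $j\in[p]$ there is a ranking $(j)$ of weight $1/B$. There is also a long ranking $(1,\dots,p+1)$ of weight $1/M$. Normalizing the weights does not change any ratio.

Write $y=\sum_{j\le p}x_j/B\le1$. The function $x_j$ is a cut for the ranking $(j)$, and $M-(M-1)y$ is a cut for the long ranking. The weighted sum of these cuts is $1+y/M$, so $Z^B\le1+1/M$. Offering $B$ products of revenue $1$ attains this value. Hence $Z^B=Z^*=1+1/M$.

Let $\pi=(B-1)/(p-1)$. Let $S=[p]$ with probability $\pi$, and $S=\{p+1\}$ otherwise. The marginals $\bar x$ of $S$ sum to $p\pi+1-\pi=B$. So the corresponding mixture of the two integer solutions is feasible in every relaxation of the stated kind. Its value is at least $p\pi/B+1-\pi\ge2-1/B-\pi$. Now let $p,M\to\infty$.

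\emph{Part (a).} For the long ranking, $\rho(\bar x)\ge(1-\pi)M$. A random assortment with marginals $\bar x$ has exactly $B\ge2$ products almost surely, so it contains a product of revenue $1$. Hence $\rho^B(\bar x)=1$. Let $M\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:reform}}\label{app:reform}

Since $f_\ell\ge t_\ell$, backward induction shows that $H_\ell$ consists of the $B$ largest among $f_\ell,\dots,f_n$ and $B$ zeros. Its sum is $\delta_{n+1}-\delta_\ell$. An assortment with $\min S=\ell\le n$ therefore satisfies
\[
J^B(S,\delta)\ge\delta_{n+1}+(r_\ell-\delta_\ell)-\sum_{j\in S}f_j\ge r_\ell .
\]
Also $J^B(\emptyset,\delta)=\delta_{n+1}\ge0$. Thus $J^B(\cdot,\delta)$ is a cut.

Now let $h(x)=c-\sum_jb_jx_j$ be a cut with profile $\delta$. Let $G_\ell$ be the multiset of the $B$ largest among $b_\ell,\dots,b_n$ and $B$ zeros. Then $\delta_\ell=c-\sum G_\ell$, and in particular $\delta_{n+1}=c$. The multiset $G_\ell$ arises from $G_{\ell+1}$ by replacing a smallest element $t$ with $\max\{t,b_\ell\}$, and this raises the sum by $\delta_{\ell+1}-\delta_\ell$. Backward induction gives
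\begin{equation}\label{eq:GH}
G_\ell=H_\ell\quad\text{and}\quad f_\ell=\max\{t_\ell,b_\ell\}\qquad\text{for all }\ell\in[n].
\end{equation}
The largest sum of at most $B-1$ of the numbers $b_{\ell+1},\dots,b_n$ is $\sum H_{\ell+1}-t_\ell$. Hence
\begin{equation}\label{eq:first}
\min\{h(S):\min S=\ell,\ |S|\le B\}=\delta_{\ell+1}+t_\ell-b_\ell=\delta_\ell+f_\ell-b_\ell .
\end{equation}
This is at least $r_\ell$, and $f_\ell\ge b_\ell$. So $-b_\ell\ge\max\{0,r_\ell-\delta_\ell\}-f_\ell$ for every $\ell$, which proves that $h\ge J^B(\cdot,\delta)$ on $[0,1]^n$.\qed

\section{Proof of Proposition~\ref{prop:mwu}}\label{app:mwu}

\paragraph{Validity.}
One of the rows $x_1$ and $1-x_1$ is positive at any assortment. So all costs are positive, and the initial value $\theta_0$ of $\theta$ is positive. For the same reason, increasing $\mu_S$ for an assortment of finite cost eventually raises a level.

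The inequality $w(S)\ge\theta R(S)$ holds initially for all $S$ with $R(S)>0$. It is preserved in Step~2(c), because every $\ell$ has been processed and weights never decrease. Hence $h_{w,\theta}(S)\ge R(S)$ whenever $w(S)$ is finite. If $w(S)=\infty$, some closed row is at least $1$ at $S$, so $h_{w,\theta}(S)\ge\bar r$. Thus $h_{w,\theta}$ is always a cut. Its value at $x$ is $D/\theta$, where $D\triangleq\sum_{i\text{ open}}\kappa_iw_i$. If $\theta_0=\infty$, this value is zero and we are done. Assume from now on that $\theta_0<\infty$.

\paragraph{Number of steps.}
No weight grows by more than a factor $(1+\eta)^Q$. Applying the invariant to an assortment that attains $\theta_0$ gives $\theta\le(1+\eta)^Q\theta_0$. So at most $Q$ rounds are completed. Each increase of some $\mu_S$ raises a level, and levels rise at most $mQ$ times in total. The algorithm therefore stops.

\paragraph{Accuracy.}
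Let $U>0$ be the value at $x$ of the returned cut. Put
\[
V=\sum_S\mu_SR(S),\qquad\Phi=\sum_{i\text{ open}}(1+\eta)^{\nu_i/\kappa_i}\ge D.
\]
Within a round, $\theta$ is constant and $D$ does not decrease. Hence $U\le D/\theta\le\Phi/\theta$ throughout Step~2(b). While $\mu_S$ increases,
\[
\frac{d\Phi}{d\mu_S}\le(1+\eta)\ln(1+\eta)\,w(S)\le(1+\eta)^2\ln(1+\eta)\,\theta R(S)\le(1+\eta)^2\ln(1+\eta)\frac{\Phi R(S)}{U}.
\]
Initially $\Phi\le m$, and at the end $\Phi\ge(1+\eta)^Q$. Integrating $d\ln\Phi$ gives
\[
Q\le\frac{\ln m}{\ln(1+\eta)}+(1+\eta)^2\frac VU\le\eta Q+(1+\eta)^2\frac VU,
\]
where we used $\ln(1+\eta)\ge\eta/2$. At the end, $\nu_i\le Q\kappa_i$ for all open rows, and the closed rows carry no load. Lemma~\ref{lem:pack}, applied to $\mu/Q$, gives $V\le Q\rho^B(x)$. Since $\eta\le1/5$,
\[
U\le\frac{(1+\eta)^2}{1-\eta}\,\rho^B(x)\le(1+5\eta)\rho^B(x)=(1+\epsilon)\rho^B(x).
\]

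\paragraph{Maintaining the cheapest assortment.}
Give each closed row a symbolic weight $\Omega$, and compare numbers of the form $a\Omega+b$ lexicographically. An assortment has finite cost exactly when its coefficient of $\Omega$ is zero. Let $\alpha_j$, $\beta_j$ and $\gamma$ be the weights of the rows $x_j$, $1-x_j$ and $B-\sum_jx_j$. The cost of $S$ is
\[
B\gamma+\sum_j\beta_j+\sum_{j\in S}(\alpha_j-\beta_j-\gamma).
\]
Call $\alpha_j-\beta_j-\gamma$ the key of $j$, and break ties by index. A cheapest $S$ with $\min S=\ell$ consists of $\ell$ and the $B-1$ later products with the most negative keys, or all later products with negative keys if there are fewer.

Keep the selected and the unselected products $j>\ell$ in two balanced search trees, together with the cost of $S$. Decreasing $\ell$ by one, or changing one $\alpha_j$ or $\beta_j$, changes $\bigO(1)$ members of $S$ and takes $\bigO(\log n)$ time. When $\gamma$ changes or a round begins, rebuild everything in $\bigO(n\log n)$ time. There are $\bigO(Q)$ such rebuilds. One initial sweep over $\ell$ computes $\theta_0$.

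\paragraph{Maintaining the loads.}
We do not store $\mu$, but only the clock $\sum_S\mu_S$. The load of row $i$ grows at rate $g_i(S)$ per unit of clock time, where $S$ is the current assortment. For each open row, store its load and the clock value at its last change of rate. If the rate is positive, also keep in a priority queue the clock value at which its level will next rise.

When a product enters or leaves $S$, at most three rates change, at a cost of $\bigO(\log n)$. To increase $\mu_S$, advance the clock to the minimum of the queue. Then process the rows whose levels rise at that time, in $\bigO(\log n)$ time each apart from rebuilds.

There are $\bigO(nQ)$ level increases and decrements of $\ell$. Recording a cut takes $\bigO(n)$ time per round. The total time is $\bigO(nQ\log n)=\bigO(\epsilon^{-2}n\log^2n)$.\qed

\section{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

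Let $A$ be $d\times d$, so that $d\le p$, and let $\beta\ne0$. By Cramer's rule, dividing $\beta$ by $d!\,\|\beta\|_\infty$ ensures that $v=A^{-1}\beta$ satisfies $\|v\|_\infty\le1$. Put $w_i=3i+v_i$ and $W=3d+1$, so that $0<w_1<\dots<w_d\le W$. The vector $y=Aw=3A(1,\dots,d)^\top+\beta$ can be computed in $\bigO(p)$ time without knowing $v$. Let $c=(p+1)W+\sum_ty_t$ and $B=p+1$.

\paragraph{The instance.}
The list has $2p+1$ products, in the following order.
\begin{itemize}
\item First come products $o_1,\dots,o_p$, where $o_s$ has revenue $sW$.
\item Next comes one \emph{entry} product for each $1$ in $A$, with the rows in the order $d,d-1,\dots,1$. The entries of row $t$ have revenue $c-(y_1+\dots+y_t)$.
\item Last comes a product $z$ with revenue $c$.
\end{itemize}
Name the entries $e_1,\dots,e_p$ in order of nonincreasing column index. Let $U_t$ be the set of entries in rows $1,\dots,t$, and let $V_s=\{o_s,\dots,o_p,e_1,\dots,e_s\}$. Let $\mathcal F$ consist of
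\begin{itemize}
\item $\{z\}$, $U_1\cup\{z\}$, all $U_t$ and all $V_s$;
\item the set $(V_s\setminus\{e_s\})\cup\{e_{s+1}\}$ whenever $e_s$ and $e_{s+1}$ lie in the same column.
\end{itemize}
These sets are assortments. Let $x$ be their average. The number of sets in $\mathcal F$ that contain each product is obtained by prefix sums, so the instance is built in $\bigO(p)$ time.

\paragraph{An optimal cut.}
Define $b(e)=w_i$ for an entry $e$ in column $i$. Put $b(z)=0$, $b(o_p)=W$, and $b(o_s)=W+b(e_{s+1})$ for $s<p$. Let $h(S)=c-\sum_{j\in S}b(j)$.

We have $h(\emptyset)=h(\{z\})=c$. An assortment whose first product is an entry of row $t$ lies in $U_t\cup\{z\}$. Its value is therefore at least $h(U_t)=c-(y_1+\dots+y_t)$, which is its revenue. Next, $h(V_p)=pW$ and $h(V_s)=h(V_{s+1})-W$, so $h(V_s)=sW$. Every $b(o_s)$ is at least $W\ge b(e_1)\ge\dots\ge b(e_p)>0$. So $V_s$ minimizes $h$ among the assortments whose first product is $o_s$.

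Thus $h$ is a cut, and every set in $\mathcal F$ is tight. It follows that $h$ is optimal at $x$, and that every optimal cut is tight on all of $\mathcal F$.

\paragraph{Uniqueness.}
Suppose that an affine function vanishes on $\mathcal F$. Comparing $U_1$ with $U_1\cup\{z\}$ shows that its coefficient of $z$ is zero. The set $\{z\}$ then shows that its constant term is zero. The exchanged sets show that its coefficients on the entries of column $i$ have a common value $\xi_i$. The sets $U_t$ give $A\xi=0$, so $\xi=0$. Finally, $V_p,\dots,V_1$ show that the remaining coefficients are zero.

Hence $h$ is the only optimal cut. Its coefficients reveal $w$, and therefore $v$.\qed

\section{Proof of Theorem~\ref{thm:pareto}}\label{app:pareto}

For $\delta\in\Delta$, write $h=J^B(\cdot,\delta)=\delta_{n+1}-\sum_\ell b_\ell x_\ell$, where $b_\ell=f_\ell-\max\{0,r_\ell-\delta_\ell\}$.

\paragraph{Step 1: the role of Property~\ref{p2}.}
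Property~\ref{p2} says that $b_\ell<f_\ell$ implies $f_\ell=t_\ell$. Equivalently, $f_\ell=\max\{t_\ell,b_\ell\}$ for all $\ell$. If $\delta$ is the profile of $h$, this holds by \eqref{eq:GH}. Conversely, if it holds, backward induction gives $G_\ell=H_\ell$ in the notation of Appendix~\ref{app:reform}. The profile of $h$ then has entries $\delta_{n+1}-\sum H_\ell=\delta_\ell$. So Property~\ref{p2} holds if and only if $\delta$ is the profile of $h$.

By Theorem~\ref{thm:reform}, a Pareto cut equals $J^B(\cdot,\delta)$ for its own profile $\delta$. It therefore has exactly one representation that satisfies Property~\ref{p2}. It remains to show, assuming Property~\ref{p2}, that $h$ is a Pareto cut if and only if the other three properties hold.

\paragraph{Step 2: the tight assortments.}
By \eqref{eq:first}, the minimum of $h$ over the assortments with $\min S=\ell$ is $\max\{\delta_\ell,r_\ell\}$. This also holds for $\ell=n+1$. So a tight assortment with $\min S=\ell$ exists if and only if $\ell$ is active.

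Let $\ell\le n$ be active. The tight assortments with $\min S=\ell$ are obtained by choosing $B-1$ largest among $b_{\ell+1},\dots,b_n$ and $B$ dummy zeros, with ties broken arbitrarily, and adding the chosen products to $\ell$. The $(B-1)$th largest of these numbers is $u_\ell$, and the $B$th largest is $t_\ell$. Hence, for $j>\ell$:
\begin{itemize}
\item some such assortment contains $j$ if and only if $b_j\ge u_\ell$;
\item some such assortment omits $j$ if and only if $b_j\le t_\ell$;
\item some such assortment has fewer than $B$ products if and only if $u_\ell=0$.
\end{itemize}
Both $t_\ell$ and $u_\ell$ are nonincreasing in $\ell$.

\paragraph{Step 3: applying Lemma~\ref{lem:crit}.}
Consider first the rows $x_j$. An active product lies in a tight assortment. An inactive product $j$ has $b_j=f_j$. It lies in a tight assortment if and only if $f_j\ge u_\ell$ for some active $\ell<j$, and it suffices to test the largest such $\ell$. So all products lie in tight assortments if and only if index $1$ is active and Property~\ref{p3} holds. Assume this from now on.

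If $T=n+1$, the empty set is tight. The budget row and all rows $1-x_j$ are positive there, and Properties~\ref{p1} and~\ref{p4} hold.

Let $T\le n$. The budget row is positive at a tight assortment if and only if $u_T=0$. Each product $j<T$ is omitted by a tight assortment with $\min S=T$. A product $j>T$ is omitted by some tight assortment if and only if $b_j\le t_1$. Product $T$ is omitted by some tight assortment if and only if $T>1$ and $b_T\le t_1$. Since $f_j=\max\{t_j,b_j\}$ and $t_j\le t_1$, the condition $b_j\le t_1$ is equivalent to $f_j\le t_1$. These are exactly the remaining conditions of Properties~\ref{p1} and~\ref{p4}.\qed

\section{Proof of Theorem~\ref{thm:transform}}\label{app:transform}

\paragraph{Correctness.}
Tightening along $g$ produces a cut that is nowhere larger on $\X_B$ and that has a tight assortment with $g(S)>0$. Tight assortments remain tight in later steps. The final cut is therefore a Pareto cut by Lemma~\ref{lem:crit}.

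\paragraph{Notation.}
Write $h(x)=c+\sum_jh_j(x_j)$ with each $h_j$ affine. Let $\sigma_j^1$ and $\sigma_j^0$ be the minimum slacks over the assortments that contain $j$ and that omit $j$, at the time when $j$ is processed. The two tightenings at $j$ affect disjoint families of assortments. They lower $h_j(1)$ by $\sigma^1_j$ and $h_j(0)$ by $\sigma_j^0$.

For arrays $P$ and $F$, define
\[
(F\oplus P)(s)=\min_{s'}\{F(s-s')+P(s')\},\qquad(F\ominus P)(s)=\min_{s'}\{F(s+s')+P(s')\},
\]
where the minima range over indices at which both terms are defined. We use the following consequence of the algorithm of Aggarwal et al.\ (1987); see Axiotis and Tzamos (2019). If two arrays have length at most $d$ and one of them is convex, then their $(\min,+)$ convolution $\oplus$ can be computed in $\bigO(d)$ time. Infinite entries of the other array are treated as a symbolic large number. The same bound holds for $\ominus$, by reversing one array.

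Build a balanced binary tree of intervals over $[n]$. For an interval $I$, let $I'$ and $I''$ be its left and right halves. All arrays of $I$ are indexed by $s\in\{0,\dots,\min\{|I|,B\}\}$. For $A\subseteq I$, put $h_I(A)=\sum_{j\in I}h_j(\mathbb I\{j\in A\})$.

\paragraph{Inner arrays.}
Define
\[
P_I(s)=\min_{A\subseteq I,\ |A|=s}h_I(A),\qquad F_I(s)=\min_{A\subseteq I,\ |A|=s}\{h_I(A)-r_{\min A}\}\quad(s\ge1),
\]
and $F_I(0)=\infty$. The array $P_I$ is convex, since its increments are the numbers $h_j(1)-h_j(0)$ in increasing order. Splitting according to whether $A$ meets $I'$ gives
\[
P_I=P_{I'}\oplus P_{I''},\qquad F_I=\min\{F_{I'}\oplus P_{I''},\ P_{I'}(0)+F_{I''}\},
\]
where undefined entries are read as $\infty$.

The minimum slack among the assortments of size $s$ is $c$ for $s=0$, and $c+F_{[n]}(s)$ for $s\ge1$. So one bottom-up pass performs the tightening along the budget row. After it, recompute all inner arrays.

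\paragraph{Outer arrays.}
For $W\subseteq[n]\setminus I$, let $o_I(W)=c+\sum_{j\notin I}h_j(\mathbb I\{j\in W\})$. Call $W$ \emph{early} if it has an element to the left of $I$, and \emph{late} otherwise. Define
\begin{align*}
\varphi_I(s)&=\min\{o_I(W)-R(W): W\text{ early},\ |W|\le B-s\},\\
\psi_I(s)&=\min\{o_I(W): W\text{ late},\ |W|\le B-s\},\\
\omega_I&=\min\{o_I(W)-R(W): W\text{ late},\ |W|\le B\}.
\end{align*}
The array $\psi_I$ is convex. Indeed, up to a constant, $\psi_I(s)$ is the sum of the $B-s$ smallest among $B$ zeros and the numbers $h_j(1)-h_j(0)$ for $j$ to the right of $I$.

At the root, $\varphi\equiv\infty$, $\psi\equiv c$ and $\omega=c$. For a child of $I$, split $W$ into its part in the sibling interval and its part outside $I$. This gives
\begin{align*}
\varphi_{I'}&=\varphi_I\ominus P_{I''}, &
\varphi_{I''}&=\min\{\varphi_I\ominus P_{I'},\ \psi_I\ominus F_{I'}\},\\
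\psi_{I'}&=\psi_I\ominus P_{I''}, &
\psi_{I''}&=\psi_I+P_{I'}(0),\\
\omega_{I'}&=\min\{\omega_I+P_{I''}(0),\ (\psi_I\ominus F_{I''})(0)\}, &
\omega_{I''}&=\omega_I+P_{I'}(0).
\end{align*}
At a leaf $I=\{j\}$,
\[
\sigma_j^1=h_j(1)+\min\{\varphi_I(1),\ \psi_I(1)-r_j\},\qquad
\sigma_j^0=h_j(0)+\min\{\varphi_I(0),\ \omega_I\}.
\]

\paragraph{The recursion.}
To visit an internal node $I$, compute the outer arrays of $I'$ and visit $I'$. Then compute the outer arrays of $I''$ from the updated inner arrays of $I'$, and visit $I''$. Finally, recompute the inner arrays of $I$. To visit a leaf, perform its two tightenings and update its inner arrays.

The outer arrays of $I$ depend only on the $h_j$ with $j\notin I$, so they remain correct throughout the visit to $I$. The leaves are visited in the order $1,\dots,n$, as required.

Every convolution above has an operand $P$ or $\psi$, which is convex. So node $I$ costs $\bigO(\min\{|I|,B\})$. There are $\bigO(n/B)$ nodes with $|I|>B$, and they cost $\bigO(n)$ in total. The other nodes lie on $\bigO(\log\min\{n,B\})$ levels, each of which costs $\bigO(n)$.\qed

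\section{Proof of Theorem~\ref{thm:facet}}\label{app:facet}

\paragraph{Characterization.}
Facets are Pareto cuts, so by Theorem~\ref{thm:pareto} we may assume Properties~\ref{p1}--\ref{p4}. Let $a_j=\max\{r_j,\delta_j\}-\delta_{j+1}$, and let $E=\{j\in\{2,\dots,n\}:\delta_j<\delta_{j+1}\}$. There are $|E|+1$ blocks. For $2\le j\le n$, Property~\ref{p2} shows that $a_j<0$ if and only if $j\in E$, and that $a_j>0$ if and only if $\delta_j<r_j$.

For an active $\ell\le n$, the tight assortments with $\min S=\ell$ consist of $\ell$, all later elements of $E$, and any later products with $a_j=0$. Index $1$ is active. So an affine function $\xi_0+\sum_j\xi_jx_j$ vanishes on all tight assortments if and only if $\xi_j=0$ for every $j\ge2$ with $a_j=0$, and
\begin{equation}\label{eq:null}
\xi_0+\xi_\ell+\sum_{j\in E,\ j>\ell}\xi_j=0\qquad\text{for every active }\ell\in[n+1],
\end{equation}
where $\xi_{n+1}\triangleq0$.

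If $\ell=1$ or $\delta_\ell<r_\ell$, then $\xi_\ell$ occurs in no other equation, and \eqref{eq:null} merely determines it. The other active indices are the $\ell\ge2$ with $\delta_\ell=r_\ell$. For these, either $\ell\in E$ or $\xi_\ell=0$, so \eqref{eq:null} reads
\[
\xi_0+\sum_{j\in E,\ j\ge\ell}\xi_j=0 .
\]
The left side depends only on the block of $\ell$. The $|E|+1$ blocks give linearly independent forms in the $|E|+1$ unknowns $\xi_0$ and $(\xi_j)_{j\in E}$. Hence zero is the only solution if and only if Property~\ref{p5} holds.

\paragraph{Algorithm.}
Scan the blocks from left to right. Suppose that the current block has value $v$ and contains no index with $r_\ell=v$. Its last index has $r_\ell\le v$, by Property~\ref{p2} or because $r_{n+1}=0$. So that index has $r_\ell<v$.

Let $v'$ be the largest among the revenues of the block that are below $v$ and the value of the preceding block, if there is one. Lower the value of the block to $v'$, keeping $\delta_1=\min\{r_1,\delta_2\}$.

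For small $\zeta>0$, as the value of the block ranges over $[v',v+\zeta]$, the vector stays in $\Delta$. The function $J(x,\cdot)$ is affine in that value, because no revenue of the block lies in $(v',v+\zeta]$ and the coefficient of $x_1$ is $r_1-\delta_2$. This affine function is minimized at the interior point $v$, so it is constant. The new vector is therefore still a minimizer.

Property~\ref{p2} is preserved, because $v'$ is at least the revenue of the last index of the block. Active indices stay active and blocks are never split, so Properties~\ref{p1} and~\ref{p4} are preserved. Property~\ref{p3} is automatic. The lowered block either contains an index with $\delta_\ell=r_\ell$, or has merged with the preceding block, which already contains one. Thus Property~\ref{p5} holds at the end. Each index is handled once, so the time is $\bigO(n)$.\qed

\end{document}
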